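# How Many Tasks Must a Divergence See? A Sharp Threshold for Dynamic Open-Set Domain Adaptation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Dynamic open-set domain adaptation transfers a labeled source task to a sequence of unlabeled target tasks, in which the known classes drift and unknown classes keep appearing. Its theory measures drift by a divergence that can be estimated from samples. We determine what the best such divergence can guarantee, for realizable task sequences fixed in advance.

Say that a divergence has *order* $r$ if it may consult $r$ tasks, unknown classes included, when it compares two known-class distributions. Let $d$ be the VC dimension of the rejection regions, and let $m$ be the number of unlabeled examples per task. Let the divergence tend to zero while the source sample and the history grow. In the worst case over VC hypothesis classes, the optimal average error is then

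$$\Theta\Big(\min\Big\{1,\frac{d}{(r+1)m}\Big\}\Big)\quad\text{if } r\le d-2,\qquad\text{and exactly }0\quad\text{if } r\ge d-1 .$$

Thus in general no estimable divergence between two tasks guarantees more than a constant-factor gain from history, while a divergence of order $d-1$ guarantees vanishing error with one example per task. The lower bound covers all estimable divergences and all learners. Its proof uses the solution of the Henckell–Rhodes problem on finite inverse monoids.

**Keywords:** Domain Adaptation, Open-Set Targets, Domain Discrepancy, VC Dimension

## 1 INTRODUCTION

Domain adaptation theory rests on an observation of Ben-David et al. [3]. Total variation distance controls the effect of distribution shift, but it cannot be estimated from finite samples. For a VC class it can be replaced by a weaker divergence that is estimable and still controls the target error. The same replacement works for general losses [17] and for supervised learning under drift [20].

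Wu and He [25] brought this approach to a setting with a static labeled source and a sequence of unlabeled target tasks. The known classes drift, and new unknown classes may appear at every time stamp. A wildlife camera is one example: each day supplies a few images, and any of them may show a species absent from the source. Wu and He proposed the $\mathcal{OS}$-divergence, which compares the known classes of two tasks and also takes the unknown classes of one into account.

The reason to keep historical tasks is that many small batches might achieve what one small batch cannot. The bound in [25] does not establish this, because its sampling term for the newest task does not shrink as the history grows. This leaves a basic question:

> *Is there an estimable divergence whose smallness guarantees that history can be used, however the unknown classes evolve?*

We answer it for realizable sequences of discrete distributions fixed in advance. The answer depends on the *order* of the divergence, which is the number of tasks whose unknown classes it may consult at once. The $\mathcal H$- and $\mathcal C$-divergences have order 0, and the $\mathcal{OS}$-divergence has order 1. Let $d$ be the VC dimension of the rejection regions and $m$ the batch size. The contributions are as follows.

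- **Problem:** We treat the choice of divergence as part of the minimax problem. We optimize over all divergences that are estimable with any finite number of samples.
- **Lower bound:** For every $r\le d-2$, there is a class on which every divergence of order $r$ and every learner leave error $\Omega(\min\{1,d/((r+1)m)\})$. Neither the source size nor the length of the history changes this.
- **Upper bound:** This rate is attainable for every VC class. At order $d-1$ the attainable error drops to zero, so the threshold is exact.
- **Algorithm:** At higher order, a positive-unlabeled (PU) rule achieves polynomial sample sizes. For real-definable classes, including fixed ReLU or sigmoid architectures, it also yields a divergence of order 0 that guarantees vanishing error. The three existing divergences fail to do so even for a class of half-planes.

Section 2 reviews related work and Section 3 defines the problem. Section 4 states the error bounds, Section 5 gives the algorithms, and Section 6 concludes. Proofs are in the appendix.

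## 2 RELATED WORK

### 2.1 Open-Set Domain Adaptation

Discrepancy bounds for open-set adaptation were given in [8] for one target task and in [25] for a sequence. Without shift, the static problem is PU learning or semi-supervised novelty detection [5, 16, 18], and [9] extends it to label shift. Gradual closed-set adaptation has been analyzed under a margin and small Wasserstein shifts [15].

Each of these works fixes its notion of shift. To our knowledge, none gives a bound that is optimal over all estimable divergences. Collision arguments for the hardness of adaptation appear in [4], and one step of our lower bound is of that kind.

### 2.2 Learning with Injected Examples

Goldwasser et al. [11] handle an arbitrary test batch by abstaining. Goel et al. [10] study a stream that mixes i.i.d. examples with adversarial ones, and they use shattering probabilities when the clean distribution is known. Mistake–abstention trade-offs for an unknown clean distribution are obtained in [6, 7, 26].

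In these sequential models the clean distribution is fixed and the learner receives labels. Here it drifts, and no target label is seen. Our level-by-level detector is close in spirit to [10]. Proposition 4.3 adapts the tree examples of [7, 26], and Corollary 5.3 parallels the use of algebraic structure in [26].

### 2.3 Extending Partial Symmetries

Hrushovski [12] showed that the partial isomorphisms of a finite graph extend to automorphisms of a larger finite graph. We need such an extension with exact control of how copies of the original structure overlap, since uncontrolled overlaps can raise the VC dimension. This control comes from the theorem of Auinger, Bitterlich and Otto [2] that every finite inverse monoid has a finite $F$-inverse cover.

## 3 PRELIMINARIES

### 3.1 Notation

Let $\mathcal X$ be the input space. The labels $[C]=\{1,\dots,C\}$ are the known classes, and $C+1$ means "unknown". All distributions have countable support, which avoids questions of measurability. A subset of $\mathcal X$ is also regarded as a set of labeled examples, by ignoring the label.

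For $h:\mathcal X\to[C+1]$, the *rejection set* is $h^{-1}(C+1)$ and the *error set* is $\{(x,y)\in\mathcal X\times[C]:h(x)\ne y\}$. We call $\mathcal H$ a *VC class* if its rejection sets and its error sets both have finite VC dimension. Its *rejection dimension* is the VC dimension of the rejection sets. For $C=1$ this is the usual VC dimension.

### 3.2 Problem Definition

**Definition 3.1 (Dynamic Open-Set Domain Adaptation).** A *task sequence* consists of known-class distributions $\mathbb Q_0,\dots,\mathbb Q_N$ on $\mathcal X\times[C]$, unknown-class distributions $\mathbb U_1,\dots,\mathbb U_N$ on $\mathcal X\times\{C+1\}$, and proportions $\pi_j\in[0,1]$. The $j$-th target task is

$$\mathbb P_j=(1-\pi_j)\mathbb Q_j+\pi_j\mathbb U_j .$$

The sequence is fixed before any data are drawn. It is *realizable*: some $h^*\in\mathcal H$ has zero error on every $\mathbb Q_j$ and $\mathbb U_j$.

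The learner receives $n$ labeled examples from $\mathbb Q_0$. At time $j$ it receives $m\ge1$ unlabeled examples from $\mathbb P_j$ and then outputs a classifier $\hat h_j$, which may be randomized and need not lie in $\mathcal H$. All examples are independent. The learner's error is

$$\mathrm{Err}=\frac1N\sum_{j=1}^N\mathbb E\,\Pr_{(x,y)\sim\mathbb P_j}\big[\hat h_j(x)\ne y\big].$$

Apart from realizability, nothing is assumed about $\mathbb U_j$ or $\pi_j$.

### 3.3 Challenges

Without unknown classes, it is enough to keep a source classifier, provided every $h\in\mathcal H$ has similar errors on $\mathbb Q_0$ and $\mathbb Q_j$. Unknown classes add two difficulties.

1. **No direct supervision.** The source shows no unknown example, and $\mathbb U_j$ may be disjoint from all earlier data. A detector has to infer from the history which new points $h^*$ might reject.
2. **Detectors outside the class.** The resulting regions need not be rejection sets of $\mathcal H$. Known classes can drift into them while looking unchanged to every hypothesis.

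## 4 GENERALIZATION ERROR BOUNDS

We first define the divergences under study and show a limitation of the existing ones. We then give matching upper and lower bounds.

### 4.1 Estimable Divergences

**Definition 4.1 (Estimable divergence of order $r$).** Let $D(\mathbb Q,\mathbb Q';\mu_1,\dots,\mu_r)$ be a real-valued function of two known-class distributions and $r$ *context* distributions on $\mathcal X\times[C+1]$. It is an *estimable divergence of order $r$* if:

1. $D(\mathbb Q,\mathbb Q;\mu_1,\dots,\mu_r)\le0$ for all arguments.
2. For all $\varepsilon,\delta>0$ there are an integer $s$ and an estimator that uses $s$ independent labeled draws from each argument. For all arguments, its output is within $\varepsilon$ of $D$ with probability at least $1-\delta$.

The *drift* $\Delta_D$ of a task sequence is the maximum of $D(\mathbb Q_i,\mathbb Q_j;\mu_1,\dots,\mu_r)$ over $0\le i,j\le N$ and over contexts chosen among the $\mathbb Q_l$, $\mathbb U_l$ and $\mathbb P_l$.

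The first condition says that a change in the unknown classes alone does not count as drift. The divergence may depend on $\mathcal H$, and $s$ may be arbitrarily large. Small drift is an assumption on the sequence; the learner does not have to compute it.

**Remark.** For a VC class, the following are estimable divergences.

- The $\mathcal H$-divergence $d_{\mathcal H\Delta\mathcal H}$ [3] is the largest difference of mass on a set $\{h\ne h'\}$. It has order 0.
- The $\mathcal C$-divergence $d_{\mathcal C}$ [24] is the largest difference of mass on an error set. It has order 0.
- The $\mathcal{OS}$-divergence [25] is $d_{\mathcal C}(\mathbb Q,\mathbb Q')-\rho\,d_{\mathcal H\Delta\mathcal H}(\mathbb Q,\mu_1)$, where $\rho>0$ and $\mu_1$ is the unknown part of the target. It has order 1.

An estimable divergence between two entire tasks has order at most 2.

**Definition 4.2 (Certified error).** The error that $D$ certifies for $\mathcal H$ at batch size $m$ is

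$$\mathcal E(\mathcal H,D,m)=\inf_{\gamma>0,\ n\ge1}\ \limsup_{N\to\infty}\ \inf_{\text{learner}}\ \sup_{\text{sequences with }\Delta_D\le\gamma}\mathrm{Err}.$$

This is the error that remains with arbitrarily small drift, an arbitrarily large source and an arbitrarily long history. In the same limit, no valid guarantee stated in terms of $\Delta_D$ can go below it.

**Proposition 4.3.** *Let $C=1$ and $\mathcal X=\mathbb R^2$, and let the rejection sets be $\{x:\langle\theta,x\rangle>1\}$ with $\|\theta\|=1$. If $D$ is the $\mathcal H$-, $\mathcal C$- or $\mathcal{OS}$-divergence, then $\mathcal E(\mathcal H,D,m)\ge1/(8m)$.*

For this class a better divergence of order 0 removes the error (Corollary 5.3). The next results show how far such repairs can go in general.

### 4.2 Error Bounds

**Theorem 4.4 (Upper Bound).** *Let $\mathcal H$ be a VC class of rejection dimension at most $d$, where $d\ge1$. For every $r\ge0$ there is an estimable divergence $D_r$ of order $r$ such that, for all $m\ge1$,*

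$$\mathcal E(\mathcal H,D_r,m)\le\frac{2d}{(r+1)m}.$$

*If $r\ge d-1$, then $\mathcal E(\mathcal H,D_r,m)=0$.*

**Theorem 4.5 (Lower Bound).** *Let $0\le r\le d-2$. There is a class $\mathcal H$ on a countable domain, with $C=1$ and VC dimension at most $d$, that has the following property. For every estimable divergence $D$ of order $r$, all $\gamma,\beta>0$, all $n,N,m\ge1$ and every learner, some realizable task sequence has $\Delta_D\le\gamma$ and*

$$\mathrm{Err}\ \ge\ \frac{\min\{m,\lfloor d/(r+2)\rfloor\}}{8m}-\beta .$$

*This holds even if the learner is given the labels of all target examples.*

Since $\lfloor d/(r+2)\rfloor\ge d/(4(r+1))$ when $r\le d-2$, the two theorems combine as follows.

**Corollary 4.6 (Sharp Threshold).** *Let $\mathcal E_r(d,m)=\sup_{\mathcal H}\inf_D\mathcal E(\mathcal H,D,m)$. Here $\mathcal H$ ranges over VC classes of rejection dimension at most $d$, and $D$ over estimable divergences of order $r$. If $r\ge d-1$, then $\mathcal E_r(d,m)=0$. If $r\le d-2$, then*

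$$\frac1{32}\min\Big\{1,\frac d{(r+1)m}\Big\}\ \le\ \mathcal E_r(d,m)\ \le\ 2\min\Big\{1,\frac d{(r+1)m}\Big\}.$$

**Remark.** (1) Below the threshold, an unlimited history is worth only about $r+1$ batches. Between orders $d-2$ and $d-1$, the error falls from $\Theta(1/m)$ to zero.

(2) The divergences $D_r$ are bounded by the total variation distance between $\mathbb Q$ and $\mathbb Q'$. Total variation would therefore certify zero error with no context at all. The obstruction comes from estimability.

(3) The lower bound has small drift between *all* pairs of time stamps. The upper bound needs small drift only between the source and each target task.

(4) The negative term of the $\mathcal{OS}$-divergence does not help. The sequences built for Proposition 4.3 and Theorem 4.5 have $d_{\mathcal H\Delta\mathcal H}(\mathbb Q_i,\mathbb U_j)=1$, because $\mathcal H$ contains both $h^*$ and a hypothesis that rejects none of their points. Their $\mathcal{OS}$-divergence can thus be made arbitrarily close to its minimum $-\rho$.

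## 5 PROPOSED ALGORITHMS

Both algorithms divide time into windows of $w$ time stamps. They read the examples of a window one at a time and classify each one using the source and the earlier examples of that window.

To obtain $\hat h_j$, choose a uniformly random position in batch $j$ and output the rule in force just before that position. The example in that position is a fresh draw from $\mathbb P_j$. Hence $\mathrm{Err}$ equals the expected fraction of mistakes on the $Nm$ target examples.

Both algorithms reserve a part $S_0$ of the source sample $S$. Let $V$ be the set of hypotheses consistent with $S_0$, and let $\mathcal R_0$ be the family of their rejection sets. Note that $h^*\in V$. Choose some $h_0\in V$. All arbitrary choices are made by fixed rules.

### 5.1 `TupleAdapter`

For a finite set $B\subseteq\mathcal X$, let $\sigma(B)$ be a member of $\mathcal R_0$ that contains $B$, or $\emptyset$ if there is none. Call $(x_1,\dots,x_{d+1})$ *dependent* if

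$$x_i\in\sigma(\{x_l:l\in I\})\quad\text{for some } i \text{ and some } I\subseteq[d+1]\setminus\{i\}.\tag{1}$$

There are $\kappa=(d+1)2^d$ pairs $(i,I)$. The next lemma separates unknown tuples from known ones. It is related to Matoušek's fractional Helly theorem for VC classes [19].

**Lemma 5.1.** *(a) Any $d+1$ points in a common member of $\mathcal R_0$ form a dependent tuple. (b) If a distribution gives mass at most $\eta$ to every member of $\mathcal R_0$, then $d+1$ independent draws from it are dependent with probability at most $\kappa\eta$.*

The algorithm uses source examples to test whether a short tuple can be completed to a dependent one.

> **Algorithm 1: `TupleAdapter`** (parameters $\ell,k,w$)
>
> 1. Split the source into $S_0$, of size $\ell$, and pools $G_1,\dots,G_{d+1}$, each of size $k$.
> 2. Call a tuple $A$ of length $i\le d+1$ *hot* if $(A,z_{i+1},\dots,z_{d+1})$ is dependent for some $z_l\in G_l$.
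> 3. For $|A|\le d$, let $F(A)=\emptyset$ if $A$ is hot. Otherwise let $F(A)=\{x:(A,x)\text{ is hot}\}$.
> 4. Flag $x$ if $x\in F(A)$ for some subsequence $A$ of the earlier examples in the window, with $0\le|A|\le d$.
> 5. Predict $C+1$ if $x$ is flagged, and $h_0(x)$ otherwise.

**The divergence.** For a tuple $B$ of length at most $d-1$, let $\mathcal G(S,B)$ consist of the rejection sets and error sets of $\mathcal H$, the set $F(B)$, and the sets

$$L_{B,a}=\{x:a\in\sigma(B\cup\{x\})\},\qquad a\in\mathcal X .$$

Define

$$D^{\ell,k}(\mathbb Q,\mathbb Q';\mu_1,\dots,\mu_r)=\max_{\substack{0\le i\le d-1\\ c_1,\dots,c_i\in[r]}}\ \mathbb E_{S,B}\sup_{E\in\mathcal G(S,B)}|\mathbb Q(E)-\mathbb Q'(E)|,$$

$$D_r=\sum_{\ell,k\ge1}2^{-\ell-k}D^{\ell,k}.\tag{2}$$

Here $S$ consists of $\ell+(d+1)k$ draws from $\mathbb Q$, and $B$ consists of independent inputs from $\mu_{c_1},\dots,\mu_{c_i}$. When $r=0$, only the empty tuple occurs.

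The algorithm uses up to $d$ earlier examples at once, but the divergence needs only $d-1$ of them. The remaining one is the point $a$ in $L_{B,a}$, over which we can take a supremum without losing estimability.

### 5.2 Discussion

**Polynomial sample sizes.** `TupleAdapter` attains the optimal order, but our analysis of it needs a source sample at least exponential in $d$. A second rule, `PivotAdapter`, avoids this at the price of a higher order.

Put $k=wm$. Split $2k-1$ source examples into $S_0$, of size $k$, and a pool $G$, of size $k-1$. For a multiset $A$, let $\Phi(A)$ be the largest number of its points contained in one member of $\mathcal R_0$, or 0 if $\mathcal R_0$ is empty. This is the constrained PU objective of [16]. Let

$$\Pi(S,A)=\{x:\Phi(G,A,x)>\Phi(G,A)\}.$$

With $A$ the earlier examples of the window, `PivotAdapter` predicts $C+1$ on $\Pi(S,A)$ and follows $h_0$ elsewhere. It does not use the class proportions. Its divergence, of order $w$, is

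$$D_\Pi(\mathbb Q,\mathbb Q';\mu_1,\dots,\mu_w)=d_{\mathcal C}(\mathbb Q,\mathbb Q')+\max_{0\le t<k}\mathbb E\,\big|\mathbb Q(\Pi(S,A_t))-\mathbb Q'(\Pi(S,A_t))\big| .$$

Here $S$ is drawn from $\mathbb Q$. The tuple $A_t$ consists of the first $t$ terms of a list with $m$ inputs from each of $\mu_1,\dots,\mu_w$ in turn.

**Theorem 5.2.** *Suppose the rejection sets and error sets of $\mathcal H$ have VC dimension at most $v$, where $1\le v\le k=wm$. Then $D_\Pi$ is estimable with $\mathrm{poly}(k,1/\varepsilon,\log(1/\delta))$ samples. On every realizable task sequence with $N\ge w$, `PivotAdapter` satisfies*

$$\mathrm{Err}\le\frac{5\big(v\log_2(2ek/v)+2\big)}{k}+2\Delta_{D_\Pi}.$$

**Neural networks.** The class in Theorem 4.5 is a combinatorial construction. The obstruction does not occur in the usual parametric models.

**Corollary 5.3.** *Let $\mathcal H=\{h_\theta\}$, where $x$ and $\theta$ are real vectors of fixed dimensions and $(\theta,x)\mapsto h_\theta(x)$ is definable in an o-minimal expansion of the real field. Then some estimable divergence $D$ of order 0 has $\mathcal E(\mathcal H,D,m)=0$ for every $m$.*

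This covers every fixed ReLU or sigmoid architecture, because the real exponential field is o-minimal [23]. The discriminators are the error sets together with the sets $\Pi(S,A)$. By Proposition 4.3, the error sets alone are not enough.

## 6 CONCLUSION

For realizable task sequences fixed in advance, we determined up to absolute constants the best worst-case guarantee that an estimable divergence of each order can give. With rejection dimension $d$, vanishing error can be certified for every VC class exactly when the divergence consults at least $d-1$ tasks. We leave open the non-realizable case, and whether order $d-1$ is compatible with polynomial sample sizes.

## REFERENCES

[1] P. Assouad. Densité et dimension. *Annales de l'Institut Fourier*, 1983.

[2] K. Auinger, J. Bitterlich, and M. Otto. Finite approximation of free groups with an application to the Henckell–Rhodes problem. arXiv:2208.03273, 2022. Theorem numbers refer to the version with this title.

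[3] S. Ben-David, J. Blitzer, K. Crammer, A. Kulesza, F. Pereira, and J. W. Vaughan. A theory of learning from different domains. *Machine Learning*, 2010.

[4] S. Ben-David and R. Urner. On the hardness of domain adaptation and the utility of unlabeled target samples. *ALT*, 2012.

[5] G. Blanchard, G. Lee, and C. Scott. Semi-supervised novelty detection. *JMLR*, 2010.

[6] M. Blanchard, E. Edelman, S. Goel, S. Narayanan, and J. Yu. Tight mistake-abstention tradeoffs for sequential prediction under adversarial injections. arXiv:2611.28579, 2026.

[7] E. Edelman and S. Goel. Reliable abstention under adversarial injections: Tight lower bounds and new upper bounds. arXiv:2602.20111, 2026.

[8] Z. Fang, J. Lu, F. Liu, J. Xuan, and G. Zhang. Open set domain adaptation: Theoretical bound and algorithm. *IEEE TNNLS*, 2020.

[9] S. Garg, S. Balakrishnan, and Z. Lipton. Domain adaptation under open set label shift. *NeurIPS*, 2022.

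[10] S. Goel, S. Hanneke, S. Moran, and A. Shetty. Adversarial resilience in sequential prediction via abstention. *NeurIPS*, 2023.

[11] S. Goldwasser, A. T. Kalai, Y. T. Kalai, and O. Montasser. Beyond perturbations: Learning guarantees with arbitrary adversarial test examples. *NeurIPS*, 2020.

[12] E. Hrushovski. Extending partial isomorphisms of graphs. *Combinatorica*, 1992.

[13] A. Kalai and S. Vempala. Efficient algorithms for online decision problems. *JCSS*, 2005.

[14] J. Kellendonk and M. V. Lawson. Partial actions of groups. *International Journal of Algebra and Computation*, 2004.

[15] A. Kumar, T. Ma, and P. Liang. Understanding self-training for gradual domain adaptation. *ICML*, 2020.

[16] B. Liu, W. S. Lee, P. S. Yu, and X. Li. Partially supervised classification of text documents. *ICML*, 2002.

[17] Y. Mansour, M. Mohri, and A. Rostamizadeh. Domain adaptation: Learning bounds and algorithms. *COLT*, 2009.

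[18] F. Mansouri and S. Ben-David. Learning from positive and unlabeled examples: Finite size sample bounds. 2025.

[19] J. Matoušek. Bounded VC-dimension implies a fractional Helly theorem. *Discrete & Computational Geometry*, 2004.

[20] M. Mohri and A. Muñoz Medina. New analysis and algorithm for learning with drifting distributions. *ALT*, 2012.

[21] L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

[22] V. Vovk, A. Gammerman, and G. Shafer. *Algorithmic Learning in a Random World*. Springer, 2005.

[23] A. J. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *JAMS*, 1996.

[24] J. Wu and J. He. Continuous transfer learning with label-informed distribution alignment. arXiv:2006.03230, 2020.

[25] J. Wu and J. He. Domain adaptation with dynamic open-set targets. *KDD*, 2022.

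[26] J. Yu and M. Blanchard. Distribution-free sequential prediction with abstentions. arXiv:2602.17918, 2026.

## A APPENDIX

We use three standard facts about a family of sets of VC dimension at most $v$, where $v\ge1$.

- **Uniform convergence.** The expected largest gap between true and empirical mass on $s$ samples is $O(\sqrt{v/s})$.
- **Sauer's lemma.** The family has at most $(es/v)^v$ traces on $s\ge v$ points. Consequently, a union of finitely many VC families has VC dimension bounded in terms of their number and their dimensions.
- **Duality [1].** If $t$ members of the family realize all $2^t$ membership patterns on points of the domain, then $t<2^{v+1}$.

### A.1 Proof of Proposition 4.3

For each open arc $I$ of the unit circle shorter than a semicircle, there is a point $x_I$ that is rejected exactly when $\theta\in I$. Fix such an arc $I_0$ and an integer $W\ge2$. For $j=1,\dots,N$, split $I_{j-1}$ into $W$ equal disjoint open subarcs, and let $I_j$ be a uniformly random one. Take $\theta^*\in I_N$.

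Let $\mathbb Q_0$ be the point mass at the origin. Task $j$ puts mass $1/(4m)$ on the unknown point $x_{I_j}$. It spreads mass $1/(4m)$ uniformly over the known points given by the other $W-1$ subarcs, and puts the rest at the origin. This sequence is realized by $\theta^*$.

Each hypothesis rejects at most one of those $W-1$ points and never rejects the origin. Hence $d_{\mathcal C}(\mathbb Q_i,\mathbb Q_j)\le1/(W-1)$ and $d_{\mathcal H\Delta\mathcal H}(\mathbb Q_i,\mathbb Q_j)\le2/(W-1)$. The $\mathcal{OS}$-divergence is at most $d_{\mathcal C}$. So all three drifts are below any given $\gamma>0$ when $W$ is large.

With probability $(1-\frac1{2m})^m\ge\frac12$, batch $j$ contains only the origin. In that case $I_j$ is still uniform given the data and $I_1,\dots,I_{j-1}$. A classifier that rejects a fraction $\varphi$ of the $W$ candidate points then has expected error at least $\frac{1-\varphi}{4m}+\frac{\varphi}{4m}=\frac1{4m}$. The error averaged over the random sequence is therefore at least $1/(8m)$, and some fixed sequence has at least this error. ∎

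### A.2 Proof of Lemma 5.1

(a) For each $I\subseteq[d+1]$, the set $\sigma(\{x_l:l\in I\})$ belongs to $\mathcal R_0$ and contains $x_l$ for all $l\in I$. If the tuple is not dependent, this set contains no $x_i$ with $i\notin I$. The $d+1$ points are then distinct and shattered, a contradiction.

(b) Fix $(i,I)$ and condition on the draws indexed by $I$. The event in (1) then has probability at most $\eta$. Sum over the $\kappa$ pairs. ∎

### A.3 Proof of Theorem 4.4

**Step 1: $D_r$ is an estimable divergence.** It vanishes when $\mathbb Q=\mathbb Q'$.

Suppose $x_1,\dots,x_t$ are shattered by $\{L_{B,a}:a\in\mathcal X\}$. Then the sets $\sigma(B\cup\{x_i\})$ realize all $2^t$ membership patterns. They are nonempty, so they are rejection sets, and duality gives $t<2^{d+1}$. Thus $\mathcal G(S,B)$ has VC dimension bounded in terms of $\mathcal H$ and $d$ alone.

For given $(S,B)$, uniform convergence lets us estimate the supremum in $D^{\ell,k}$ from fresh samples of $\mathbb Q$ and $\mathbb Q'$. Averaging over independent copies of $(S,B)$ estimates the expectation. The maximum has finitely many terms. Finally, $0\le D^{\ell,k}\le1$, so the series (2) can be truncated with uniformly small error.

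**Step 2: setup.** Fix $\ell,k,w$ and a sequence with $\Delta_{D_r}\le\gamma$. In Steps 2–5, assume that $r\ge d-1$ or $w\le r$. Put $T=wm$ and $\xi=2^{\ell+k}\gamma$, and write

$$\delta_j(S,B)=\sup_{E\in\mathcal G(S,B)}|\mathbb Q_0(E)-\mathbb Q_j(E)| .$$

Let $B$ consist of the examples in at most $d-1$ fixed positions of a window. These examples come from at most $r$ tasks, and they are independent of each other and of $S$. Taking those tasks as contexts gives

$$\mathbb E\,\delta_j(S,B)\le\xi .\tag{3}$$

By uniform convergence, there are numbers $\eta_\ell\to0$, depending only on $\mathcal H$, such that

$$\mathbb E\sup_{h\in V}\Pr_{\mathbb Q_0}[h(x)\ne y]\le\eta_\ell .$$

Rejecting a known example is an error, so $\eta_\ell$ also bounds $\mathbb E\sup_{R\in\mathcal R_0}\mathbb Q_0(R)$.

**Step 3: unknown examples.** By Lemma 5.1(b) and a union bound over the pools, the empty tuple is hot with probability at most $k^{d+1}\kappa\eta_\ell$.

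Suppose it is not hot. We claim that each window has at most $d$ unflagged unknown examples. Otherwise, list $d+1$ of them in order of arrival as $x_1,\dots,x_{d+1}$. They all lie in the rejection set of $h^*$, so the full tuple is hot by Lemma 5.1(a). Let $i\ge1$ be the least index for which $(x_1,\dots,x_i)$ is hot. Then $x_i\in F(x_1,\dots,x_{i-1})$, so $x_i$ was flagged. This is a contradiction.

**Step 4: known examples.** Fix a tuple $A$ of length $i\le d$. Condition on $S_0$ and $G_{i+2},\dots,G_{d+1}$. These determine the set $\{x:(A,x)\text{ is hot}\}$; let $p$ be its $\mathbb Q_0$-mass. The tuple $A$ fails to be hot exactly when $G_{i+1}$ misses this set. Hence

$$\mathbb E\,\mathbb Q_0(F(A))=\mathbb E\,[p(1-p)^k]\le\frac1{k+1}.\tag{4}$$

Now let $A$ consist of the examples in fixed positions of a window. It is independent of $S$, so (4) still applies. If $|A|\le d-1$, then

$$\mathbb Q_j(F(A))\le\mathbb Q_0(F(A))+\delta_j(S,A).$$

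If $A=(a_1,\dots,a_d)$ is hot, then $F(A)$ is empty. If it is not hot, then $F(A)=\{x:(A,x)\text{ is dependent}\}$. This is a union of $\kappa$ pieces, one for each pair $(i,I)$ in (1).

- If $i=d+1$, the piece is a rejection set or is empty.
- If $i\le d$ and $d+1\in I$, the piece is $L_{B,a_i}$ for a subsequence $B$ of $A$ of length at most $d-1$.
- If $i\le d$ and $d+1\notin I$, the condition does not involve $x$. It fails because $A$ is not hot, so the piece is empty.

Each piece lies inside $F(A)$. Its $\mathbb Q_j$-mass is therefore at most $\mathbb Q_0(F(A))+\delta_j(S,B)$, where $B$ is empty in the first and third cases. By (3) and (4), for every length $|A|\le d$,

$$\mathbb E\,\mathbb Q_j(F(A))\le\kappa\Big(\frac1{k+1}+\xi\Big).$$

At most $T^d$ subsequences are consulted for one prediction. Also, the expected error of $h_0$ on $\mathbb Q_j$ is at most $\eta_\ell+\xi$.

**Step 5: conclusion.** There are at most $N/w+1$ windows, so

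$$\mathrm{Err}\le\frac d{wm}+\frac d{Nm}+(k^{d+1}\kappa+1)\eta_\ell+\xi+T^d\kappa\Big(\frac1{k+1}+\xi\Big).$$

Choose $k$ large, then $\ell$ large, then $\gamma$ small, and let $N\to\infty$. This gives $\mathcal E(\mathcal H,D_r,m)\le d/(wm)$.

If $r\ge d-1$, then $w$ is arbitrary and the certified error is zero. If $1\le r\le d-2$, take $w=r$ and use $1/r\le2/(r+1)$.

**Step 6: the case $r=0$, $d\ge2$.** Here we use only the current batch. To classify $x$, add it to the batch and choose $R\in\mathcal R_0$ containing as many of these $m+1$ points as possible. Make this choice a function of the multiset of points. Predict $C+1$ if $x\in R$, and $h_0(x)$ otherwise.

Suppose $R$ contains $t$ of the known points. The rejection set of $h^*$ contains all the unknown points, so by maximality $R$ misses at most $t$ of them.

Inequality (3) still holds for empty $B$, so $\mathbb E\sup_{R'\in\mathcal R_0}\mathbb Q_j(R')\le\eta_\ell+\xi$. By both parts of Lemma 5.1,

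$$\Pr[t>d]\le\binom{m+1}{d+1}\kappa(\eta_\ell+\xi).$$

The $m+1$ points are exchangeable. The expected error is therefore at most

$$\frac{2d}{m+1}+\Big(\binom{m+1}{d+1}\kappa+1\Big)(\eta_\ell+\xi).$$

Take $k=1$, then $\ell$ large, then $\gamma$ small. ∎

### A.4 Proof of Theorem 4.5

We build a finite template with two kinds of partial symmetry. One makes the next unknown point look like a known point to the learner. The other hides the drift from any statistic that sees the unknown points of at most $r$ time stamps. We then turn both into exact symmetries of a random task sequence while keeping the VC dimension small.

**Step 1: the template.** Fix integers $N,W\ge1$. Let $Z=Z_0\sqcup\dots\sqcup Z_N$ with $|Z_j|=W$. Let $U=\{u_1,\dots,u_N\}$ and $\Omega=Z\sqcup U$. The point $u_j$ and the points of $Z_j$ have *level* $j$. Consider the following partial bijections of $\Omega$.

- A *swap* $p_{j,z}$, for $j\in[N]$ and $z\in Z_j$, fixes every point of level less than $j$ and sends $u_j$ to $z$. It is undefined elsewhere.
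- A *shuffle* $s_{J,\tau}$, for $J\subseteq[N]$ with $|J|\le r$ and a permutation $\tau$ of $Z$, acts as $\tau$ on $Z$ and fixes $u_j$ for $j\in J$. It is undefined elsewhere.

Let $M$ consist of the identity and all compositions of these maps and their inverses.

**Lemma A.1.** *For each $f\in M$, the set $f(U\cap\operatorname{dom}f)\cap U$ either has at most $r+1$ elements or is an initial segment $\{u_1,\dots,u_i\}$.*

*Proof.* Let $Y=U\cap\operatorname{dom}f$. We may assume $|Y|\ge r+2$. Let $u_b$ be the element of $Y$ of highest level. Write $f$ as a composition of generators and their inverses. We show by induction that each partial composition fixes $u_1,\dots,u_{b-1}$ and sends $u_b$ to a point of level $b$. This holds for the empty composition.

The next factor must be defined on the current image of $Y$. That image contains at least $r+1$ points of $U$, so the factor is not a shuffle or the inverse of one. It is therefore some $p_{j,z}$ or $p_{j,z}^{-1}$. The image also contains a point of level $b$, so $j\ge b$. Such a factor preserves levels and fixes every point of level less than $b$. This completes the induction.

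Hence $f(Y)\cap U$ is $\{u_1,\dots,u_{b-1}\}$ or $\{u_1,\dots,u_b\}$. ∎

**Step 2: gluing copies of the template.** The following is the $F$-inverse cover theorem, stated for partial bijections.

**Theorem (Auinger–Bitterlich–Otto [2, Theorems 2.1 and 2.7]).** *Let $M$ be a set of partial bijections of a finite set that contains the identity and is closed under composition and inversion. There are a finite group $\Gamma$ and a map $\psi:\Gamma\to M$ such that:*

- *$\psi(1)$ is the identity and $\psi(g^{-1})=\psi(g)^{-1}$;*
- *$\psi(g)\circ\psi(g')$ is a restriction of $\psi(gg')$;*
- *every $f\in M$ is a restriction of some $\psi(g)$.*

We apply the standard globalization of a partial action [14]. On $\Gamma\times\Omega$, declare

$$(g,a)\sim(g',a')\quad\Longleftrightarrow\quad\psi(g'^{-1}g)(a)=a' .$$

The first property of $\psi$ gives reflexivity and symmetry, and the second gives transitivity. Let $X_{N,W}$ be the quotient, and let $e_g(a)$ be the class of $(g,a)$. Each map $e_g:\Omega\to X_{N,W}$ is injective, because $\psi(1)$ is the identity.

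**Lemma A.2.** *(a) The family $\{e_g(U):g\in\Gamma\}\cup\{\emptyset\}$ has VC dimension at most $r+2$. (b) If $g$ is uniform on $\Gamma$ and $f\in M$, then $(e_g(a))_{a\in\operatorname{dom}f}$ and $(e_g(f(a)))_{a\in\operatorname{dom}f}$ have the same distribution.*

*Proof.* (a) A shattered set of size $r+3$ lies in some $e_{g'}(U)$, so it equals $e_{g'}(Y)$ for some $Y\subseteq U$. For each $g$, the partial map $e_{g'}^{-1}\circ e_g$ equals $\psi(g'^{-1}g)\in M$. By Lemma A.1, the set $e_{g'}^{-1}(e_g(U))\cap U$ has at most $r+1$ elements or is an initial segment. Neither kind of set can contain the $r+2$ highest points of $Y$ and omit the lowest. This contradicts shattering.

(b) Choose $t\in\Gamma$ such that $\psi(t)$ extends $f$. Then $e_{gt}(a)=e_g(f(a))$ for all $a\in\operatorname{dom}f$, and $gt$ is uniform. ∎

**Step 3: the class and the random sequence.** Let $X$ be the disjoint union of the sets $X_{N,W}$ over all $N,W$. Let $\mathcal R$ be the union of the families in Lemma A.2(a). Each member lies in one component, so $\mathcal R$ has VC dimension at most $r+2$.

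Let $\mathcal X$ consist of $\lfloor d/(r+2)\rfloor$ disjoint copies of $X$ and one extra point $o$. A rejection set of $\mathcal H$ is a union of one member of $\mathcal R$ from each copy. This class has VC dimension at most $d$, and it depends only on $d$ and $r$.

Now fix $D,\gamma,\beta,n,N,m$ and the learner. We choose $W$ in Step 5. Put $q=\min\{m,\lfloor d/(r+2)\rfloor\}$. Draw $g_1,\dots,g_q$ independently and uniformly from the group for $(N,W)$. Let $e^c$ be the map $e_{g_c}$ into copy $c$, and let $\nu_j^c$ be the uniform distribution on $e^c(Z_j)$. Define

$$\mathbb P_j=\Big(1-\frac q{2m}\Big)\delta_o+\frac1{4m}\sum_{c=1}^q\nu^c_j+\frac1{4m}\sum_{c=1}^q\delta_{e^c(u_j)} .$$

The first two terms, normalized, define $\mathbb Q_j$, including for $j=0$. The last term, normalized, defines $\mathbb U_j$. The sequence is realized by the hypothesis that rejects $\bigcup_c e^c(U)$.

A draw from any of these distributions can be generated in two stages. First make a *template draw*, which is either $o$ or a pair $(c,a)$ with $a\in\Omega$. Then replace $(c,a)$ by $e^c(a)$. The template draws determine the labels and are independent of $g_1,\dots,g_q$.

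**Step 4: every learner errs.** Fix a time $j$ and a copy $c\le q$. With probability $(1-\frac1{2m})^m\ge\frac12$, batch $j$ has no point in copy $c$. Condition on template draws for the source and batches $1,\dots,j$ for which this happens. Also condition on $g_{c'}$ for all $c'\ne c$.

Every observed template point in copy $c$ then has level less than $j$. For any $z\in Z_j$, Lemma A.2(b) applied to $p_{j,z}$ shows that

$$(\text{labeled data},\ e^c(u_j))\qquad\text{and}\qquad(\text{labeled data},\ e^c(z))$$

have the same distribution. So $\hat h_j$ rejects these two points with the same probability, and its error probabilities on them sum to one.

Averaging over $z$, copy $c$ contributes $1/(4m)$ to the conditional expected error. It therefore contributes at least $1/(8m)$ unconditionally. Summing over $c$ and averaging over $j$ gives

$$\mathbb E_{g_1,\dots,g_q}\,\mathrm{Err}\ge\frac q{8m}.\tag{5}$$

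**Step 5: the drift is small.** The maximum defining $\Delta_D$ ranges over $K=(N+1)^2(3N+1)^r$ lists of arguments. Take an estimator of $D$ with accuracy $\gamma/2$ and failure probability $\delta=\beta/(4K)$. Suppose it uses $s$ draws per argument. Put $b=(r+2)s$ and choose $W\ge2Kb^2/\beta$.

Fix one list, and compare two experiments. In the first, run the estimator on $(\mathbb Q_i,\mathbb Q_j;\mu_1,\dots,\mu_r)$. In the second, run it on $(\mathbb Q_i,\mathbb Q_i;\mu_1,\dots,\mu_r)$. Both experiments include the randomness of $g_1,\dots,g_q$.

Couple the template draws as follows. Whenever a draw for the second argument is $(c,z)$ with $z\in Z_j$, replace it by $(c,z')$, where $z'$ is independent and uniform on $Z_i$. Leave all other draws unchanged. With probability at least $1-b^2/W$, no point of $Z$ is drawn twice within either experiment.

Condition on template draws for which this holds. Some permutation $\tau$ of $Z$ carries the $Z$-draws of the first experiment to those of the second, position by position. The $U$-draws are the same in both experiments. Each context contributes $U$-draws of at most one level, so all their levels lie in a set $J$ with $|J|\le r$.

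Apply Lemma A.2(b) to $s_{J,\tau}$ in each of the $q$ independent copies. It shows that the labeled samples in the two experiments have the same conditional distribution. Their unconditional distributions are therefore within $b^2/W$ in total variation.

In the second experiment $D\le0$, so the estimate exceeds $\gamma/2$ with probability at most $\delta$. In the first experiment it therefore exceeds $\gamma/2$ with probability at most $\delta+b^2/W$. By the accuracy of the estimator,

$$\Pr_{g_1,\dots,g_q}\big[D(\mathbb Q_i,\mathbb Q_j;\mu_1,\dots,\mu_r)>\gamma\big]\le2\delta+\frac{b^2}W\le\frac\beta K .$$

A union bound gives $\Pr[\Delta_D>\gamma]\le\beta$.

We may assume $\beta<q/(8m)$, since decreasing $\beta$ only strengthens the claim. As $\mathrm{Err}\le1$, inequality (5) gives

$$\mathbb E\big[\mathrm{Err}\cdot\mathbf 1\{\Delta_D\le\gamma\}\big]\ge\frac q{8m}-\beta>0 .$$

Hence some fixed choice of $g_1,\dots,g_q$ gives a realizable task sequence with $\Delta_D\le\gamma$ and $\mathrm{Err}\ge q/(8m)-\beta$. ∎

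### A.5 Proof of Theorem 5.2

The divergence vanishes when $\mathbb Q=\mathbb Q'$. Its term $d_{\mathcal C}$ is estimated by uniform convergence. Each of its $k$ expectations is estimated by averaging over independent copies of $(S,A_t)$, using fresh samples for the two masses. Hoeffding's inequality and a union bound give polynomial sample size.

The error bound combines an exchangeability argument, as in conformal prediction [22], with be-the-leader telescoping [13]. Put $\Lambda=(2ek/v)^v$ and $L=\log_2\Lambda+2$.

Take $S_0$ together with $k$ further draws from $\mathbb Q_0$. A fixed set of at least $t$ of these $2k$ positions avoids a uniformly random half with probability at most $2^{-t}$. By Sauer's lemma, the probability that some rejection set avoids $S_0$ and contains at least $t$ of the other draws is at most $\Lambda2^{-t}$. Hence

$$\mathbb E\,\Phi(k\text{ fresh draws from }\mathbb Q_0)\le\sum_{t\ge1}\min\{1,\Lambda2^{-t}\}\le L .$$

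The same argument for error sets shows that $h_0$ has expected error at most $L/k$ on $\mathbb Q_0$.

Fix $A$ and draw $x\sim\mathbb Q_0$. Call one of the $k$ points of $(G,x)$ *pivotal* if deleting it lowers $\Phi(G,A,x)$. Every maximizing rejection set contains all pivotal points, so there are at most $\Phi(G,x)$ of them. The $k$ points are exchangeable, and $x$ is pivotal exactly when $x\in\Pi(S,A)$. Thus

$$\mathbb E\,\mathbb Q_0(\Pi(S,A))\le L/k .$$

This also holds when $A$ consists of target examples, since they are independent of $S$.

Say that an example is *flagged* if it lies in $\Pi(S,A)$ on arrival. Adding an example raises $\Phi$ by one if it is flagged, and by zero otherwise. The number of flagged examples in a window is therefore $\Phi(G,\text{window})-\Phi(G)$.

Since $h^*\in V$, this is at least the number of unknown examples minus $\Phi(G)$. So the number of unflagged unknown examples is at most $\Phi(G)$ plus the number of flagged known examples. The number of mistakes in the window is at most

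$$\Phi(G)+2\,\#\{\text{flagged known examples}\}+\#\{\text{known examples misclassified by }h_0\}.$$

There are at most $2N/w$ windows, so the first term contributes at most $2L/k$ to $\mathrm{Err}$. For the other two terms, pass from $\mathbb Q_0$ to $\mathbb Q_j$ using $D_\Pi$. Take the tasks of the window as contexts, padded arbitrarily if the last window is short. These terms contribute at most $3L/k+2\Delta_{D_\Pi}$. ∎

### A.6 Proof of Corollary 5.3

Every definable family of sets in an o-minimal structure has finite VC dimension [21, Chapter 5]. In particular, $\mathcal H$ is a VC class.

Fix $k$ and the length of $A$. The statement $\Phi(G,A)\ge t$, for $t\ge1$, says that some $\theta$ is consistent with $S_0$ and rejects at least $t$ of the listed points. This is a first-order formula in $S$ and $A$, and hence so is the statement $x\in\Pi(S,A)$. The sets $\Pi(S,A)$ with $|S|=2k-1$ and $|A|<k$ therefore form a family $\mathcal P_k$ of finite VC dimension. Define

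$$D(\mathbb Q,\mathbb Q')=\sum_{k\ge1}2^{-k}\Big(d_{\mathcal C}(\mathbb Q,\mathbb Q')+\sup_{E\in\mathcal P_k}|\mathbb Q(E)-\mathbb Q'(E)|\Big).$$

By truncation and uniform convergence, this is an estimable divergence of order 0. For $k=wm$ we have $D_\Pi\le2^kD$, whatever the contexts. If $\Delta_D\le\gamma$, $k\ge v$ and $N\ge w$, Theorem 5.2 gives

$$\mathrm{Err}\le\frac{5\big(v\log_2(2ek/v)+2\big)}{k}+2^{k+1}\gamma .$$

Take $w$ large and then $\gamma$ small. ∎
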